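# Shortest bibranchings as common bases of two explicit matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $D=(V,A)$ be a digraph with nonnegative arc weights, and let $\{S,T\}$ be a partition of $V$. An $S$-$T$ bibranching is an arc set that contains a path from $S$ to each vertex of $T$ and a path from each vertex of $S$ to $T$. Takazawa proved that finding a bibranching of minimum weight reduces in polynomial time to valuated matroid intersection. His proof rests on the discrete convexity of optimal branchings.

We give a short proof that uses only basic facts about matroids. One matroid forbids cycles inside $S$ and requires an arc entering each vertex of $T$. The other forbids cycles inside $T$ and requires an arc leaving each vertex of $S$. The ground set consists of the arcs and $|V|$ dummy elements, the valuations take only the values $0$ and $-\infty$, and the construction and each value query take linear time.

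**Keywords:** Bibranching, Graphic matroid, Matroid intersection, Valuated matroid

## 1 Introduction

Consider a digraph $D=(V,A)$, a partition $\{S,T\}$ of $V$ into nonempty sets, and a weight vector $w\in\mathbf R_+^A$. Put $n=|V|$ and $m=|A|$. A set $B\subseteq A$ is an *$S$-$T$ bibranching* if, using only arcs of $B$, one can reach each vertex of $T$ from $S$ and reach $T$ from each vertex of $S$. The *shortest $S$-$T$ bibranching problem* asks for such a set with minimum weight $w(B)=\sum_{a\in B}w(a)$.

Two classical problems are special cases. If all arcs go from $S$ to $T$, the bibranchings are the edge covers of a bipartite graph. If $S=\{r\}$, the minimal bibranchings are the spanning arborescences rooted at $r$. Schrijver [9] introduced bibranchings and described them by a totally dual integral system. Keijsper and Pendavingh [6] gave a combinatorial algorithm for the shortest bibranching problem.

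Takazawa [12] placed the problem in the framework of valuated matroids, which are due to Dress and Wenzel [2]. For a finite set $W$ and a function $\omega:2^W\to\mathbf R\cup\{-\infty\}$, write $\operatorname{dom}\omega$ for the family of sets on which $\omega$ is finite. We abbreviate $X\cup\{x\}$ and $X\setminus\{x\}$ to $X+x$ and $X-x$. The function $\omega$ is a *valuated matroid* if $\operatorname{dom}\omega\ne\emptyset$ and the following holds.

**(VM)** Whenever $X,Y\in\operatorname{dom}\omega$ and $x\in X\setminus Y$, some $y\in Y\setminus X$ satisfies
$$\omega(X-x+y)+\omega(Y+x-y)\ge\omega(X)+\omega(Y).$$

Murota [7] introduced the following problem and solved it with polynomially many value queries.

> **The valuated matroid intersection problem**
>
> **Instance:** a finite set $W$, a vector $\tilde w\in\mathbf R^W$, and valuated matroids $\omega^+,\omega^-$ on $W$.
>
> **Objective:** find $X\subseteq W$ maximizing $\tilde w(X)+\omega^+(X)+\omega^-(X)$.

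Our purpose is to give an elementary proof of the main theorem of [12]. That theorem is the first sentence below, and the rest describes the reduction obtained here.

**Theorem 1.** *The shortest $S$-$T$ bibranching problem, with nonnegative weights, reduces in polynomial time to the valuated matroid intersection problem. More precisely, in $O(m+n)$ time one can either determine that no $S$-$T$ bibranching exists or construct an instance $(W,\tilde w,\omega^+,\omega^-)$ such that:*

1. *$A\subseteq W$ and $|W|=m+n$;*
2. *$\omega^+$ and $\omega^-$ take only the values $0$ and $-\infty$, and each can be evaluated in $O(m+n)$ time;*
3. *for every optimal solution $X$, the set $X\cap A$ is a shortest $S$-$T$ bibranching.*

We know of two earlier routes to such a reduction.

The proof in [12] fixes the arcs from $S$ to $T$ and optimizes over each side separately. It needs the fact that the minimum weight of a branching is an M$^\natural$-convex function of its root set. This follows from an exchange lemma of Schrijver [10], which relies on Edmonds' disjoint branchings theorem [4]. The resulting functions are then extended to integer vectors, transformed through networks, and converted to valuated matroids. Murota and Takazawa [8] streamline the argument by stopping at an M$^\natural$-convex submodular flow problem, but still use the exchange lemma and the disjoint branchings theorem.

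The second route is pointed out in [8, Section 1], with reference to [11]. A shortest bibranching is a shortest strong connector for a source-sink connected digraph, and this more general problem reduces to weighted matroid intersection. (For the related problem of covering directed cuts, see Frank and Tardos [5].) Thus the existence of a reduction with constant valuations is already known. Our contribution is a direct construction whose verification needs neither discrete convex analysis nor the theory of strong connectors.

We start from the description of bibranchings by four conditions in [13, (9)–(12)], which follows [8]: a degree condition on each side, a branching inside $T$, and a cobranching inside $S$. As in Edmonds' treatment of branchings by matroid intersection [3], we express acyclicity by a graphic matroid. The key step is to pair the degree condition on each side with the acyclicity condition on the *opposite* side. The two conditions in a pair then concern disjoint sets of arcs, and so they fit into one matroid. We have not seen this pairing in earlier work. Padding with dummy elements is standard and is also used in [12].

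Section 2 fixes notation and recalls the facts on matroids that we need. Section 3 proves Theorem 1, and Section 4 contains some remarks.

## 2 Preliminaries

### 2.1 Digraphs

Loops, parallel arcs and arcs from $T$ to $S$ are allowed. We write $\delta^+v$ and $\delta^-v$ for the sets of arcs with tail $v$ and with head $v$, respectively. For $Z\subseteq V$, the set of arcs with both ends in $Z$ is $A[Z]$. An arc set is a *forest* if it contains no cycle when directions are ignored. Here a loop counts as a cycle, as do two arcs joining the same two vertices.

Reversing all arcs and interchanging $S$ and $T$ preserves bibranchings. The words "by symmetry" refer to this operation.

### 2.2 Matroids and valuated matroids

We use the following textbook facts (see [11, Chapter 39]). A nonempty family $\mathcal B\subseteq 2^W$ is the base family of a matroid if and only if it satisfies the exchange axiom:

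**(B)** Whenever $X,Y\in\mathcal B$ and $x\in X\setminus Y$, some $y\in Y\setminus X$ satisfies $X-x+y\in\mathcal B$.

If $I$ and $J$ are independent in a matroid and $|I|<|J|$, then $I+y$ is independent for some $y\in J\setminus I$. This is the *augmentation property*. The forests of a graph are the independent sets of its *graphic matroid*.

Every matroid is a valuated matroid in a trivial way. This is the symmetric exchange property of bases (Brualdi [1]), and we include the usual proof.

**Proposition 2.** *Let $\mathcal B$ be the base family of a matroid on $W$. The function equal to $0$ on $\mathcal B$ and to $-\infty$ elsewhere is a valuated matroid.*

*Proof.* Let $X,Y\in\mathcal B$ and $x\in X\setminus Y$, and let $C$ be the unique circuit in $Y+x$. The element $x$ is spanned by $C-x$ but not by $X-x$. Hence some $y\in C-x$ is not spanned by $X-x$. Then $y\in Y\setminus X$, and both $X-x+y$ and $Y+x-y$ are bases. $\square$

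## 3 Reduction to the intersection of two matroids

### 3.1 Two conditions on an arc set

For $B\subseteq A$, consider the following conditions, which are symmetric to each other.

**(C$^+$)** $B\cap A[S]$ is a forest, and $B$ meets $\delta^-v$ for every $v\in T$.

**(C$^-$)** $B\cap A[T]$ is a forest, and $B$ meets $\delta^+u$ for every $u\in S$.

**Proposition 3.**

(a) *An arc set satisfying* (C$^+$) *and* (C$^-$) *is an $S$-$T$ bibranching.*

(b) *Every $S$-$T$ bibranching has a subset of at most $n$ arcs satisfying* (C$^+$) *and* (C$^-$).

*Proof.* (a) Let $B$ satisfy both conditions. Starting at any $v\in T$, walk backwards along arcs of $B$ as long as the current vertex lies in $T$. By (C$^+$), an arc is always available. By (C$^-$), no vertex of $T$ is repeated. So the walk arrives in $S$, and $v$ is reachable from $S$. By symmetry, every vertex of $S$ reaches $T$.

(b) Let $B$ be a bibranching, and start with $Z=S$. While $Z\ne V$, some arc of $B$ leaves $Z$, because every vertex is reachable from $S$. Select one such arc and add its head to $Z$. Each selected arc attaches a new vertex, so the selected arcs form a forest $B_T$ of $|T|$ arcs, one entering each vertex of $T$. By symmetry, $B$ contains a forest $B_S$ of $|S|$ arcs, one leaving each vertex of $S$.

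No arc of $B_T$ lies in $A[S]$, and no arc of $B_S$ lies in $A[T]$. Hence $B_S\cup B_T$ satisfies both conditions, and it has at most $n$ arcs. $\square$

### 3.2 The two matroids

Let $U$ be a set of $n$ new elements and put $W=A\cup U$. Define
$$
\begin{aligned}
\mathcal B^+&=\{X\subseteq W : |X|=n,\ X\cap A\text{ satisfies }(\mathrm C^+)\},\\
\mathcal B^-&=\{X\subseteq W : |X|=n,\ X\cap A\text{ satisfies }(\mathrm C^-)\}.
\end{aligned}
$$

**Proposition 4.** *Both $\mathcal B^+$ and $\mathcal B^-$ satisfy* (B).

*Proof.* By symmetry, it suffices to treat $\mathcal B^+$. Let $X,Y\in\mathcal B^+$ and $x\in X\setminus Y$. Note that $Y\setminus(X-x)=Y\setminus X$.

**Case 1** ($X-x$ misses $\delta^-v$ for some $v\in T$). Then $v$ is the head of $x$, so it is the only such vertex. Choose $y\in Y\cap\delta^-v$. Then $y\in Y\setminus X$, and adding $y$ restores the degree condition. The forest condition is unaffected because $y\notin A[S]$. Thus $X-x+y\in\mathcal B^+$.

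**Case 2** ($X-x$ meets $\delta^-v$ for every $v\in T$). The subsets of $W$ whose intersection with $A[S]$ is a forest are the independent sets of a matroid, namely the direct sum of the graphic matroid on $A[S]$ and the free matroid on $W\setminus A[S]$. Both $X-x$ and $Y$ are independent in it, and $|X-x|<|Y|$. By augmentation, $X-x+y$ is independent for some $y\in Y\setminus X$. Thus $X-x+y\in\mathcal B^+$. $\square$

*Proof of Theorem 1.* A bibranching exists if and only if $A$ itself is one, which two graph searches decide. Assume that one exists, and define
$$
\omega^\pm(X)=\begin{cases}0&\text{if }X\in\mathcal B^\pm,\\-\infty&\text{otherwise,}\end{cases}
\qquad
\tilde w(e)=\begin{cases}-w(e)&\text{if }e\in A,\\0&\text{if }e\in U.\end{cases}
$$
Evaluating $\omega^\pm(X)$ requires only counting $X$, checking degrees and searching for a cycle. So the time bounds and assertions 1 and 2 hold. The objective value of $X$ is $-w(X\cap A)$ if $X\in\mathcal B^+\cap\mathcal B^-$, and is $-\infty$ otherwise.

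Let $B$ be a shortest bibranching, and let $B'\subseteq B$ be given by Proposition 3(b). Adding $n-|B'|$ elements of $U$ to $B'$ gives a member of $\mathcal B^+\cap\mathcal B^-$ with objective value $-w(B')$. In particular, both families are nonempty, so $\omega^+$ and $\omega^-$ are valuated matroids by Propositions 4 and 2.

Any optimal solution $X$ has objective value at least $-w(B')$. It therefore lies in $\mathcal B^+\cap\mathcal B^-$, and
$$w(X\cap A)\le w(B')\le w(B),$$
where the last inequality uses $w\ge0$. By Proposition 3(a), $X\cap A$ is a bibranching, and hence a shortest one. $\square$

## 4 Concluding remarks

The two matroids depend only on $D$ and $\{S,T\}$, and the weights are merely negated. No optimization takes place in the reduction or in its value oracles, whereas a value query in [12] calls a minimum-weight arborescence algorithm. A common base, from which the algorithms of [7] can start, is found in linear time by applying the proof of Proposition 3(b) to $B=A$ and padding the result.

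Ordinary weighted matroid intersection algorithms also apply, since independence is easy to test. Suppose that a bibranching exists. A set $X\subseteq W$ is contained in a member of $\mathcal B^+$ if and only if $X\cap A[S]$ is a forest and
$$|X|+\bigl|\{v\in T: X\cap\delta^-v=\emptyset\}\bigr|\le n.$$
The inequality is necessary because the sets $\delta^-v$ are disjoint. For sufficiency, add one arc from each missed set $\delta^-v$ and then fill up with elements of $U$. The test for $\mathcal B^-$ is symmetric. We do not claim an improvement on the running time of [6].

Finally, our valuations differ from those of [12]. The M$^\natural$-convexity of optimal branching weights, which is an intermediate step there and has other applications, is neither used nor reproved here.
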